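\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\def\mc{\mathcal}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\LARGE\bf State Feedback Equivalence to Colocated Mass-Spring-Damper Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when static state feedback can turn a controllable, square, strictly proper linear plant into a mass-spring-damper system with colocated force actuators and position sensors. The known conditions for equivalence to a negative imaginary system must be supplemented by two others. The output directions at each imaginary zero must have a real basis, and the number of massless coordinates must satisfy a parity condition and two inequalities set by the odd-size Jordan blocks at the real zeros. For plants of relative degree two that meet these conditions, the mechanical system can be built without levers after an output transformation. No transformation is needed if the plant is minimum phase, has even order and has only zeros of geometric multiplicity one. For such plants with $p$ inputs, $p$ dampers always suffice when levers are allowed. If $p\geq2$ and there are more than $2p(p-2)$ zeros, the least number of dampers is generically $p-1$.
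\end{abstract}

\section{INTRODUCTION}
Negative imaginary (NI) systems \cite{LP08,PL10} abstract the behaviour of flexible structures whose force actuators and position sensors are colocated. The basic example is
\begin{equation}\label{eq:structure}
M\ddot q+D\dot q+Kq=Fv,\qquad y=F^Tq,
\end{equation}
with symmetric mass, damping and stiffness matrices. The NI class is strictly larger than this family. For instance, an NI transfer matrix need not be symmetric.

The classical results on feedback equivalence to passive systems \cite{SKS90,BIW91} were carried over to NI systems by Shi, Petersen and Vladimirov \cite{SPV21a,SPV21}. By \cite{SPV21}, a minimal plant with no zero at the origin can be made NI by state feedback exactly when, up to an output transformation, it has relative degree at most two and is weakly minimum phase. Later work treats nonlinear plants \cite{SPV22} and a prescribed degree of stability for relative degree two \cite{DP23}. These results guarantee the NI property, but not a mechanical model. Indeed, the closed loop in the example of \cite{SPV21} has a nonsymmetric transfer matrix.

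In this paper, we ask when state feedback can produce a system of the form (\ref{eq:structure}), with the given output as the colocated position, and what that system must contain. We give a necessary and sufficient condition for each prescribed number of massless coordinates (Theorem \ref{thm:main}). It covers mixed relative degrees, imaginary zeros and arbitrary Jordan structure. For relative degree two, we show that point masses on a line, joined by ordinary springs and dampers, are enough after an output transformation. The transformation is unnecessary if the plant is minimum phase, has even order and has only zeros of geometric multiplicity one (Theorem \ref{thm:network}). For these plants, we also bound the least rank of $D$ by the number of inputs, and we find its generic value when there are sufficiently many zeros (Theorem \ref{thm:dampers}).

Mechanical closed loops are the goal of impedance control \cite{Hogan} and of the method of controlled Lagrangians \cite{BLM}, but there the plant is mechanical to begin with. Network synthesis \cite{AV73,Hughes} and second-order realization theory \cite{DRV} start from a fixed symmetric transfer matrix. General multiport synthesis uses transformers, whose mechanical counterparts are levers, and a reciprocal realization with few resistors may require extra states \cite{BEGO}. In our problem, the order, the zeros and their output directions are fixed, while the transfer matrix is otherwise free.

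One step in our solution is a description of all Jordan structures of the free system (\ref{eq:structure}); see Lemma \ref{lem:jordan}. The closest work that we know is that of Lancaster and Zaballa \cite{LZ14}, who construct symmetric quadratic polynomials with definite coefficients from spectral data and sign characteristics, chiefly in the semisimple case. The necessity argument in Lemma \ref{lem:jordan} is an application of the sign characteristic theory of \cite{GLR}. Grouping elementary divisors and taking direct sums is a known strategy for quadratic realizability; see \cite{DDMP} and the references there. We also use the Routh continued fraction \cite{Wall}, its interpretation as a chain with one damper \cite{Veselic}, and the feedback invariance of the zero module \cite{Morse,WS81}. Our contribution is the three feedback equivalence theorems, which we have not found in the literature.

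Section \ref{sec:pre} collects known results. Section \ref{sec:main} derives the equivalence conditions. Section \ref{sec:net} removes the levers, and Section \ref{sec:damp} counts the dampers. Examples are given in Section \ref{sec:ex}, and Section \ref{sec:con} closes the paper.

\textbf{Notation}: Matrices are real unless stated otherwise, and $e_i$ is the $i$-th unit vector. For a symmetric matrix, $>0$ and $\geq0$ denote positive definiteness and semidefiniteness. A matrix is \emph{Lyapunov stable} if its eigenvalues have nonpositive real parts and those on the imaginary axis are semisimple. It is \emph{cyclic} if every eigenvalue has geometric multiplicity one. A feedback $u=K_xx+K_vv$ is \emph{regular} if $\det K_v\neq0$. Empty matrices are allowed.

\section{PRELIMINARIES}\label{sec:pre}
Throughout, the plant is
\begin{equation}\label{eq:plant}
\dot x=\mc Ax+\mc Bu,\qquad y=\mc Cx,
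\end{equation}
where $x\in\R^n$, $u,y\in\R^p$, the pair $(\mc A,\mc B)$ is controllable, and $\rank\mc B=\rank\mc C=p$.

\begin{definition}(Relative Degree)
The plant has relative degree vector $\{r_1,\dots,r_p\}$ if the rows $\mc C_i$ of $\mc C$ satisfy $\mc C_i\mc A^l\mc B=0$ for $0\le l<r_i-1$, and the rows $\mc C_i\mc A^{r_i-1}\mc B$ form a nonsingular matrix. It has \emph{type} $(p_1,p_2)$ if this vector consists of $p_1$ ones followed by $p_2$ twos. Type $(0,p)$ is called \emph{relative degree two}.
\end{definition}

The type is preserved by state transformations and regular feedback, and $p_1=\rank\mc C\mc B$. An \emph{output transformation} is a change $\tilde y=T_yy$ with $\det T_y\neq0$.

\begin{lemma}(Normal Form)\cite[Lemma 12]{SPV21}\label{lem:normal}
State and input transformations bring a system of type $(p_1,p_2)$ to a form with state $(z,x_1,x_2,x_3)$ and output $y=(x_1,x_2)$, in which
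\[
\dot z=A_{00}z+A_{01}x_1+A_{02}x_2+A_{03}x_3,\qquad\dot x_2=x_3,
\]
and $\dot x_1-u_1$ and $\dot x_3-u_2$ are linear functions of the state. Here $x_1,u_1\in\R^{p_1}$ and $x_2,x_3,u_2\in\R^{p_2}$.
\end{lemma}

\begin{lemma}(Routh Parameters)\cite{Wall}\label{lem:routh}
For $c\in(0,\infty)^d$, let $a_c(s)$ be the determinant of the tridiagonal matrix with diagonal $(1+c_1s,c_2s,\dots,c_ds)$, superdiagonal entries $1$ and subdiagonal entries $-1$. Then $c\mapsto a_c$ is a bijection onto the Hurwitz polynomials of degree $d$ with constant term one. Its inverse is given by the rational formulas of the Routh algorithm, so it is a diffeomorphism.
\end{lemma}

\begin{lemma}(Rellich's Theorem)\cite[Ch.~12 and S6]{GLR}\label{lem:rellich}
Let $Q(t)$ be a symmetric $k\times k$ polynomial matrix with $\det Q\not\equiv0$. Then $Q(t)$ is diagonalized on $\R$ by an analytic unitary matrix, with real analytic eigenvalues $\mu_1(t),\dots,\mu_k(t)$. Consequently, the nonzero orders of vanishing of the $\mu_i$ at $\lambda\in\R$ are the degrees of the elementary divisors of $Q$ at $\lambda$.
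\end{lemma}

We use the following facts on polynomial models \cite{Fuhrmann}. For a $k\times k$ polynomial matrix $Q$ with $\det Q\not\equiv0$, let
\[
\mc X(Q)=\R[s]^k/Q(s)\R[s]^k,
\]
and write $[r]$ for the class of $r(s)$. This space has real dimension $\deg\det Q$. Multiplication by $s$ is a linear map on it, called the \emph{shift}, which has the same elementary divisors as $Q$. The left eigenvectors of the shift at $\lambda\in\mathbb C$ are the functionals $[r]\mapsto w^Tr(\lambda)$, where $w\in\mathbb C^k\setminus\{0\}$ and $w^TQ(\lambda)=0$.

A vector $b$ has \emph{maximal order} for a matrix $A$ if $h(A)b=0$ implies $h(A)=0$ for every polynomial $h$. If $A$ is cyclic, these are its cyclic vectors.

\begin{lemma}(Vectors of Maximal Order)\label{lem:order}
The vectors of maximal order are dense, and any one of them is mapped to any other by a nonsingular matrix commuting with $A$. If $(A,B)$ is controllable, then $B\eta$ has maximal order for almost all $\eta$.
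\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the minimal polynomial of $A$. The vectors not of maximal order form the union of the proper invariant subspaces $\ker(\mu/\pi)(A)$, where $\pi$ runs over the irreducible factors of $\mu$. If $(A,B)$ is controllable, none of them contains $\im B$. By the cyclic decomposition theorem, a vector of maximal order generates a direct summand isomorphic to $\R[s]/(\mu)$. The complements of two such summands have the same elementary divisors, so they are isomorphic.
\end{IEEEproof}

\section{STATE FEEDBACK EQUIVALENCE TO A MECHANICAL STRUCTURE}\label{sec:main}

\begin{definition}
A symmetric $N\times N$ polynomial matrix $L(s)=Ms^2+Ds+K$ is \emph{mechanical} if
\[
M\geq0,\qquad D\geq0,\qquad K>0,\qquad M+D>0.
\]
A \emph{structure} is a system (\ref{eq:structure}) with $L$ mechanical and $F\in\R^{N\times p}$ of rank $p$. Its number of \emph{massless coordinates} is $\nu=\dim\ker M$.
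\end{definition}

Choose coordinates $q=(q_+,q_*)$ with $M=\diag(M_+,0)$ and $M_+>0$. The condition $M+D>0$ says that the principal block of $D$ belonging to $q_*$ is positive definite. Hence a structure is a strictly proper system of order $2N-\nu$ with state $(q,\dot q_+)$.

\begin{definition}
The plant is \emph{state feedback equivalent to a structure} if some regular feedback gives a minimal closed-loop system from $v$ to $y$ which is that structure, up to a state transformation.
\end{definition}

As in the NI case \cite{SPV21}, this property is unaffected by output transformations. Indeed, replacing $y$, $v$ and $F$ by $T_yy$, $T_y^{-T}v$ and $FT_y^T$ preserves (\ref{eq:structure}) and leaves $L$ unchanged.

We first identify the data that feedback cannot change. Let
\[
P(s)=\begin{bmatrix}sI-\mc A&-\mc B\\ \mc C&0\end{bmatrix}.
\]

\begin{definition}
Suppose $\det P\not\equiv0$. The \emph{zero pair} $(A_z,B_z)\in\R^{m\times m}\times\R^{m\times p}$ represents, in some basis, the shift on $\mc X(P)$ and the map $y\mapsto[(0,y)]$. The eigenvalues of $A_z$ are the \emph{zeros}. The space of \emph{output directions} at a zero $\lambda$ is
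\[
\mc D(\lambda)=\{B_z^T\xi:\ \xi\in\mathbb C^m,\ A_z^T\xi=\lambda\xi\}.
\]
\end{definition}

Equivalently, $\mc D(\lambda)$ consists of the last $p$ components of the left null vectors of $P(\lambda)$. Regular feedback is a column operation on $P$. A state transformation also involves row operations, but these fix $(0,y)$. Both therefore preserve the zero pair up to similarity. An output transformation replaces $B_z$ by $B_zT_y^{-1}$.

\begin{lemma}\label{lem:canonical}
A state transformation and a regular feedback bring a system of type $(p_1,p_2)$ to the form
\begin{equation}\label{eq:canonical}
\dot z=A_zz+B_zy,\qquad\dot y_1=u_1,\qquad\ddot y_2=u_2,\qquad y=(y_1,y_2),
\end{equation}
where $(A_z,B_z)$ is its zero pair. Hence two systems with the same type and similar zero pairs are related by these operations. If the system is controllable, so is its zero pair.
\end{lemma}
\begin{IEEEproof}
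In Lemma \ref{lem:normal}, replace $z$ by $z-A_{03}x_2$, and cancel the state terms in $\dot x_1$ and $\dot x_3$ by feedback. This gives (\ref{eq:canonical}) for some pair $(A_z,B_z)$.

The space $\mc X(P)$ has one generator for each row of $P$ and one relation for each column. For (\ref{eq:canonical}), the columns of $u$ and $x_3$ show that the generators of the equations for $\dot x_1,\dot x_2,\dot x_3$ vanish. The columns of $x_1,x_2$ identify $[(0,y)]$ with $B_zy$, and the remaining relations are the columns of $sI-A_z$. Thus $(A_z,B_z)$ is the zero pair. Finally, a left eigenvector $\xi$ of $A_z$ with $\xi^TB_z=0$ gives an uncontrollable variable $\xi^Tz$.
\end{IEEEproof}

We now compute these data for a structure. A change of coordinates gives $q=(q_0,y)$, so that
\begin{equation}\label{eq:blocks}
F=\begin{bmatrix}0\\I\end{bmatrix},\qquad
L(s)=\begin{bmatrix}L_0(s)&L_{01}(s)\\L_{01}(s)^T&L_1(s)\end{bmatrix}.
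\end{equation}
We partition $M,D,K$ in the same way. The $k\times k$ block $L_0$, where $k=N-p$, is mechanical. Since $M\geq0$, we have $\im M_{01}\subset\im M_0$, so adding a linear function of $y$ to $q_0$ removes $M_{01}$. An output transformation then gives
\begin{equation}\label{eq:mass}
M=\diag(M_0,0_{p_1\times p_1},I_{p_2}),\qquad\nu=\dim\ker M_0+p_1.
\end{equation}

\begin{lemma}\label{lem:structure}
A structure in the form (\ref{eq:blocks}) has the following properties.

1. Its zero pair represents the shift on $\mc X(L_0)$ and the map $y\mapsto-[L_{01}(s)y]$.

2. It has type $(p_1,p_2)$ if (\ref{eq:mass}) holds, and relative degree two if $M>0$.

3. If it is controllable, then it is minimal.

4. Every class in $\mc X(L_0)$ has a representative $\gamma+s\delta$ with $\gamma,\delta\in\R^k$. It is unique if $M_0>0$. This holds for any mechanical $L_0$.
\end{lemma}
\begin{IEEEproof}
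1. Up to constant row operations, the state equations are $\dot q_+-\pi=0$ and $(M_+\dot\pi,0)+D\dot q+Kq=Fv$. The columns of $\pi$ express the generators of the first group of equations through those of the second. Eliminating the former leaves the relation matrix $\left[\begin{smallmatrix}L&-F\\F^T&0\end{smallmatrix}\right]$. The columns of $v$ now remove the last $p$ rows of $L$. The columns of $y$ identify $[(0,y)]$ with $-[L_{01}y]$, and the columns of $L_0$ remain.

2. Under (\ref{eq:mass}), solve for the velocities of the massless coordinates. This expresses $\dot y_1$ as a function of the state plus $Gv_1$, where $G$ is a principal block of the inverse of a positive definite matrix. Also, $\dot y_2$ is part of the state, and $\ddot y_2-v_2$ depends only on the state and $v_1$. This gives the type. If $M>0$, then $\dot y$ is a function of the state, and the coefficient of $v$ in $\ddot y$ is $F^TM^{-1}F>0$.

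3. An unobservable mode gives $w\neq0$ with $L(\lambda)w=0$ and $F^Tw=0$. By symmetry, $w^TL(\lambda)=0$. Hence $\phi=w^T(M\dot q+(\lambda M+D)q)$ satisfies $\dot\phi=\lambda\phi$ for every input. Since $\lambda w^T(\lambda M+D)=-w^TK\neq0$, this is a nonzero function of the state. This contradicts controllability.

4. A vector $w$ orthogonal to $\im M_0+D_0\ker M_0$ satisfies $w^T(M_0+D_0)w=0$. Hence this sum is $\R^k$. Suppose $r(s)$ has degree $d\geq2$, and write its leading coefficient as $M_0w_1+D_0w_2$ with $M_0w_2=0$. Subtracting $L_0(s)(w_1s^{d-2}+w_2s^{d-1})$ lowers the degree. If $M_0>0$, uniqueness follows from $\dim\mc X(L_0)=2k$.
\end{IEEEproof}

The next task is to find the possible shifts on $\mc X(L_0)$. We call $Ms^2+Ds+K$ a \emph{complete block} if $M\geq0$ is diagonal, and $D$ and $K$ are symmetric with negative off-diagonal entries and positive row sums. Such a block is mechanical, because $D>0$ and $K>0$ by diagonal dominance.

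We obtain complete blocks by perturbing chains. Given $c\in(0,\infty)^d$, let $k=\lceil d/2\rceil$. Put $\bar c=c$ if $d$ is even and $\bar c=(0,c)$ if $d$ is odd. Define
\begin{equation}\label{eq:chain}
L_c(s)=\diag(\bar c_1,\bar c_3,\dots,\bar c_{2k-1})s^2+e_1e_1^Ts+K_c,\qquad
q^TK_cq=\sum_{i=1}^k\frac{(q_i-q_{i+1})^2}{\bar c_{2i}},
\end{equation}
where $q_{k+1}=0$. The tridiagonal matrix of Lemma \ref{lem:routh}, formed with $\bar c$, has determinant $a_c$. Eliminating its even-numbered variables shows that $\det L_c(s)/\det K_c=a_c(s)$.

\begin{lemma}\label{lem:block}
For every Hurwitz polynomial $a$ of degree $d\geq1$, there is a complete block whose shift is cyclic with characteristic polynomial proportional to $a$. It has no massless coordinate if $d$ is even, and one if $d$ is odd.
\end{lemma}
\begin{IEEEproof}
Normalize $a(0)=1$ and write $a=a_{c^0}$. Let $H$ have diagonal entries $k$ and off-diagonal entries $-1$. Then
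\[
L_{c,\theta}(s)=L_c(s)+\theta(1+s)H
\]
is a complete block for $\theta>0$. The polynomial $\det L_{c,\theta}(s)/\det L_{c,\theta}(0)$ has degree at most $d$, depends smoothly on $(c,\theta)$, and equals $a_c$ at $\theta=0$. By Lemma \ref{lem:routh} and the implicit function theorem, it equals $a$ along a smooth curve $c(\theta)$ with $c(0)=c^0$.

The minor of $L_{c^0}$ obtained by deleting the first row and last column is a nonzero constant. For small $\theta$, the same minor of $L_{c(\theta),\theta}$ is therefore nonzero at every root of $a$. Hence the shift is cyclic.
\end{IEEEproof}

\begin{definition}
For a square matrix $A$ and $\lambda\in\R$, let $\sigma(\lambda)$ be the number of Jordan blocks of odd size at $\lambda$. Put $\sigma=\sum_\lambda\sigma(\lambda)$ and $\sigma_{\max}=\max_\lambda\sigma(\lambda)$. An integer $\nu_0$ is \emph{admissible} for $A$ if
\begin{equation}\label{eq:admissible}
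\max\{0,\,2\sigma_{\max}-\sigma\}\leq\nu_0\leq\sigma,\qquad\nu_0\equiv\sigma\pmod2.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:jordan}
A matrix $A$ is similar to the shift on $\mc X(L_0)$ for some mechanical $L_0$ with $\dim\ker M_0=\nu_0$ if and only if $A$ is nonsingular and Lyapunov stable, and $\nu_0$ is admissible for $A$. In this case, $L_0$ can be chosen as a direct sum of complete blocks and scalar blocks $s^2+\omega^2$.
\end{lemma}
\begin{IEEEproof}
\textbf{Sufficiency.} List the $\sigma$ odd-size Jordan blocks at real eigenvalues so that blocks with the same eigenvalue are consecutive. Let $h=(\sigma-\nu_0)/2$. For $i=1,\dots,h$, pair block $i$ with block $i+\sigma-h$. By (\ref{eq:admissible}), $\sigma-h\geq h$ and $\sigma-h\geq\sigma_{\max}$. Hence the pairs are disjoint, and the two blocks in a pair have different eigenvalues. Each pair is thus a cyclic Hurwitz matrix of even size, and $\nu_0$ blocks remain unpaired.

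Every other Hurwitz block in the real Jordan form of $A$ is cyclic and has even size. Apply Lemma \ref{lem:block} to these blocks, to the pairs and to the unpaired blocks. For each pair of eigenvalues $\pm j\omega$, counted with multiplicity, take the block $s^2+\omega^2$. The direct sum has the required elementary divisors and $\nu_0$ massless coordinates.

\textbf{Necessity.} The shift is similar to the state matrix of $L_0(\frac d{dt})q_0=0$, by the elimination used in Lemma \ref{lem:structure}. The energy $\dot q_0^TM_0\dot q_0+q_0^TK_0q_0$ is positive definite in the state and does not increase. Hence $A$ is Lyapunov stable. It is nonsingular because $L_0(0)>0$.

Apply Lemma \ref{lem:rellich} to $L_0(t)$. Every $\mu_i$ is positive for $t\geq0$. Choose coordinates with $M_0=\diag(M_+,0)$, and let $D_*>0$ be the block of $D_0$ on $\ker M_0$. With $S(t)=\diag(|t|^{-1}I,|t|^{-1/2}I)$, we have
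\[
S(t)L_0(t)S(t)\to\diag(M_+,-D_*)\qquad\text{as }t\to-\infty.
\]
Thus exactly $\nu_0$ of the $\mu_i$ are negative near $-\infty$. Each of these has an odd number of zeros of odd order, and each of the others has an even number. It follows that $\sigma\geq\nu_0$ and $\sigma\equiv\nu_0\pmod2$.

Now fix $\lambda\in\R$. Exactly $\sigma(\lambda)$ of the $\mu_i$ vanish to odd order at $\lambda$. At least $\sigma(\lambda)-\nu_0$ of them must also vanish to odd order elsewhere. Hence $\sigma(\lambda)-\nu_0\leq\sigma-\sigma(\lambda)$, which gives (\ref{eq:admissible}).
\end{IEEEproof}

\begin{theorem}\label{thm:main}
The controllable plant (\ref{eq:plant}) is state feedback equivalent to a structure with exactly $\nu$ massless coordinates if and only if the following conditions hold.

(C1) After an output transformation, the plant has type $(p_1,p_2)$ for some $p_1,p_2$, and $A_z$ is nonsingular and Lyapunov stable.

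(C2) For every imaginary zero $j\omega$, the space $\mc D(j\omega)$ has a basis of real vectors.

(C3) The integer $\nu-\rank\mc C\mc B$ is admissible for $A_z$.
\end{theorem}
\begin{IEEEproof}
\textbf{Sufficiency.} We may assume that the plant has type $(p_1,p_2)$. Take the direct sum $L_0$ of Lemma \ref{lem:jordan} for $A_z$ and $\nu_0=\nu-p_1$. Call the coordinates of its blocks $s^2+\omega^2$ \emph{undamped}, and the others \emph{damped}. We construct an isomorphism $\Phi:\R^m\to\mc X(L_0)$ which carries $A_z$ to the shift.

On the Hurwitz spectral subspace of $A_z$, take any such isomorphism onto the part belonging to the complete blocks. Next, let $j\omega$, $\omega>0$, be a zero of multiplicity $g$. Let the rows of $\Xi_\omega\in\mathbb C^{g\times m}$ be a basis of left eigenvectors of $A_z$ at $j\omega$. By controllability, the rows of $\Xi_\omega B_z$ form a basis of $\mc D(j\omega)$. By (C2), we can choose $\Xi_\omega$ so that $\Xi_\omega B_z$ is real. Evaluation at $s=j\omega$ identifies $\mc X((s^2+\omega^2)I_g)$ with $\mathbb C^g$, and we let $\Xi_\omega$ be the corresponding component of $\Phi$.

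Under this identification, real vectors are the classes of constants. By Lemma \ref{lem:structure}(4), there are therefore $\Gamma,\Delta\in\R^{k\times p}$ such that
\begin{equation}\label{eq:coupling}
\Phi B_zy=[(\Gamma+s\Delta)y]\qquad\text{for all }y\in\R^p,
\end{equation}
and the undamped rows of $\Delta$ are zero. Define $F$ as in (\ref{eq:blocks}), and
\begin{equation}\label{eq:design}
M=\diag(M_0,0_{p_1\times p_1},I_{p_2}),\qquad
D=\begin{bmatrix}D_0&-\Delta\\-\Delta^T&\rho I\end{bmatrix},\qquad
K=\begin{bmatrix}K_0&-\Gamma\\-\Gamma^T&\rho I\end{bmatrix}.
\end{equation}
The undamped rows and columns of $D$ vanish, and $D_0$ is positive definite on the damped coordinates. For large $\rho$, Schur complements show that $K>0$, that $D\geq0$, and that $\ker D$ is spanned by the undamped coordinates. These have unit mass, so $M+D>0$.

We have obtained a structure with $\nu$ massless coordinates. By Lemma \ref{lem:structure} and (\ref{eq:coupling}), it has the type and the zero pair of the plant. Lemma \ref{lem:canonical} supplies the feedback. The closed loop is controllable, so it is minimal by Lemma \ref{lem:structure}(3).

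\textbf{Necessity.} The conditions are invariant under regular feedback and under state and output transformations. We may therefore verify them for a structure satisfying (\ref{eq:blocks}) and (\ref{eq:mass}). Lemmas \ref{lem:structure} and \ref{lem:jordan} give (C1) and (C3).

Suppose $L_0(j\omega)w=0$ with $\omega\neq0$. The imaginary part of $\bar w^TL_0(j\omega)w$ gives $\bar w^TD_0w=0$. Since $D\geq0$, both $D_0w$ and $D_{01}^Tw$ vanish. Hence
\[
\ker L_0(j\omega)=\ker D_0\cap\ker(K_0-\omega^2M_0)
\]
has a real basis, and $L_{01}(j\omega)^Tw=K_{01}^Tw$ on this kernel. Thus $\mc D(j\omega)=K_{01}^T\ker L_0(j\omega)$ has a real basis, which is (C2).
\end{IEEEproof}

\begin{remark}
For a minimal plant with no zero at the origin, (C1) is the condition for state feedback equivalence to an NI system \cite[Theorem 1]{SPV21}. The value $\nu=\rank\mc C\mc B+\sigma$ always satisfies (C3). Hence (C2) is the only obstruction to making the NI closed loop mechanical, while (C3) determines its possible numbers of massless coordinates.
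\end{remark}

\begin{corollary}\label{cor:massive}
The plant is state feedback equivalent to a structure with $M>0$ if and only if it has relative degree two, (C1) and (C2) hold, $n$ is even, and $2\sigma_{\max}\leq\sigma$. In particular, this is the case if it has relative degree two, $n$ is even, and $A_z$ is Hurwitz and cyclic.
\end{corollary}
\begin{IEEEproof}
For $\nu=0$, (C3) forces $\mc C\mc B=0$. Then $n=m+2p$ has the parity of $\sigma$. If $A_z$ is cyclic, then $\sigma_{\max}\leq1$, so $2\sigma_{\max}\leq\sigma$ whenever $\sigma$ is even.
\end{IEEEproof}

\section{STATE FEEDBACK EQUIVALENCE TO A NETWORK WITHOUT LEVERS}\label{sec:net}
The entries of $\Gamma$ and $\Delta$ in (\ref{eq:design}) can have either sign, so building this structure may require levers. We now show how to avoid them.

\begin{definition}
A structure is a \emph{network} if $M$ is diagonal, and $D$ and $K$ have nonpositive off-diagonal entries and nonnegative row sums.
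\end{definition}

In a network, $q_i$ is the displacement of a node of mass $M_{ii}$ moving on a line. A spring of stiffness $-K_{il}$ joins nodes $i$ and $l$, and the $i$-th row sum of $K$ is the stiffness between node $i$ and the ground. The dampers are read from $D$ in the same way.

\begin{theorem}\label{thm:network}
Suppose the controllable plant (\ref{eq:plant}) has relative degree two.

1. If (C1)--(C3) hold, then after an output transformation the plant is state feedback equivalent to a network with $\nu$ massless nodes, whose outputs are the displacements of $p$ of its nodes.

2. If $A_z$ is Hurwitz, cyclic and of even size $m\geq2$, then the plant itself is state feedback equivalent to a network of $n/2$ positive masses, whose outputs are the displacements of $p$ of its nodes relative to one further node.
\end{theorem}
\begin{IEEEproof}
1. We refine the choice of $\Phi$ in the proof of Theorem \ref{thm:main}. Let $\mc V\subset\mc X(L_0)$ consist of the classes $[\gamma+s\delta]$ for which the undamped entries of $\delta$ vanish. Let $\mc V_+$ consist of those for which all entries of $\gamma$ and all damped entries of $\delta$ can be taken positive. A surjective linear map is open, so $\mc V_+$ is open in $\mc V$.

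By Lemma \ref{lem:order}, we can choose $\eta\neq0$ such that the Hurwitz component of $B_z\eta$ has maximal order and every $\Xi_\omega B_z\eta$ is nonzero. The damped components of the elements of $\mc V_+$ form an open set, which contains a vector of maximal order. By the same lemma, we can choose the Hurwitz part of $\Phi$ to map $B_z\eta$ to this vector. Multiplying each $\Xi_\omega$ on the left by a real nonsingular matrix, we can also make all entries of $\Xi_\omega B_z\eta$ positive. Then $\im\Phi B_z\subset\mc V$ and $\Phi B_z\eta\in\mc V_+$.

Choose a nonsingular matrix $S$ whose columns are all close to $\eta$. The columns of $\Phi B_zS$ then lie in $\mc V_+$. For the output $S^{-1}y$, (\ref{eq:coupling}) thus holds with entrywise nonnegative $\Gamma$ and $\Delta$. Multiplying $\Phi$ by a small positive scalar makes them as small as we wish. In (\ref{eq:design}), the first $k$ rows of $K$ and the damped rows of $D$ then have positive sums, and the undamped rows of $D$ vanish. For large $\rho$, the last $p$ rows also have positive sums. Hence (\ref{eq:design}) is a network.

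2. Let $m=2k$. Lemma \ref{lem:block} gives a single complete block $L_0$ with $M_0>0$ whose shift is similar to $A_z$. Under this similarity, represent the columns of $B_z$ by polynomial vectors $r_1,\dots,r_p$ of degree at most one.

The idea is to split node $k$ into $p+1$ nodes which form a nearly balanced bridge. Write
\[
L_0(s)e_k=\begin{bmatrix}-\ell(s)\\ \mathbf 1^T\ell(s)+g(s)\end{bmatrix},
\]
where $\mathbf 1$ is the vector of ones. The entries of $\ell$ are linear polynomials describing the connections of node $k$ to the other nodes. The quadratic $g$ describes its mass and its connection to the ground. All their coefficients are positive. Put $r_0=-\sum_{i=1}^pr_i$, and define $\ell_i$ and $g_i$ by
\begin{equation}\label{eq:split}
\begin{bmatrix}-\ell_i(s)\\ \mathbf 1^T\ell_i(s)+g_i(s)\end{bmatrix}
=\frac{L_0(s)e_k}{p+1}-\varepsilon r_i(s),\qquad i=0,\dots,p.
\end{equation}
Then $\sum_i\ell_i=\ell$ and $\sum_ig_i=g$. For small $\varepsilon>0$, the entries of $\ell_i$ are linear, $g_i$ is quadratic, and all their coefficients are positive.

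Replace node $k$ by nodes with displacements $w_0,\dots,w_p$, and give the $i$-th of them the elements $\ell_i$ and $g_i$. This is a network of $k+p=n/2$ positive masses. Take $y_i=w_i-w_0$ as its outputs. The new nodes contribute
\[
\sum_{i=0}^p\Big(g_i(s)w_i^2+\sum_{l=1}^{k-1}(\ell_i(s))_l\,(q_l-w_i)^2\Big)
\]
to the quadratic form of $L(s)$. In the coordinates $(q_1,\dots,q_{k-1},w_0,y)$, the network therefore has the form (\ref{eq:blocks}). Its leading block is $L_0$, and the $i$-th column of $L_{01}$ is (\ref{eq:split}).

Since $[L_0e_k]=0$, Lemma \ref{lem:structure} shows that the zero pair is similar to $(A_z,\varepsilon B_z)$, and hence to $(A_z,B_z)$. The network has relative degree two, so Lemmas \ref{lem:canonical} and \ref{lem:structure}(3) finish the proof.
\end{IEEEproof}

If $m=0$, no output transformation is needed either. In this case, (\ref{eq:design}) consists of $p$ separate grounded masses.

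\section{THE NUMBER OF DAMPERS}\label{sec:damp}
If levers are allowed, a damping matrix of rank $r$ corresponds to $r$ dampers, each acting on a linear combination of the coordinates. The constructions above use a rank which grows with the order of the plant. We now show that this can be avoided.

In this section, the plant has relative degree two, and $A_z$ is Hurwitz, cyclic and of size $m=2k\geq2$. Let $r_*$ be the least rank of $D$ among the structures with $M>0$ to which the plant is state feedback equivalent. It exists by Corollary \ref{cor:massive}, and it depends only on the zero pair.

By Lemma \ref{lem:order}, an output transformation makes the first column $b_1$ of $B_z$ a cyclic vector. The columns of $B_z$ are then $h_i(A_z)b_1$ for polynomials $h_1=1,h_2,\dots,h_p$. Let $a=a_{c^0}$ be the characteristic polynomial of $A_z$, normalized so that $a(0)=1$.

Whenever $M_0>0$, we identify $\mc X(L_0)$ with $\R^{2k}$ through the representatives $\gamma+s\delta$. The matrix of the shift then depends smoothly on the coefficients of $L_0$. Let $A^0$ be this matrix for the chain $L_{c^0}$ in (\ref{eq:chain}), and let
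\[
\mc W=\{(\gamma,\delta)\in\R^{2k}:\ \delta\in\R e_1\}.
\]
Couplings in $\mc W$ can be produced with the single damper of the chain. The next lemma shows that every other column of $B_z$ costs at most one more damper.

\begin{lemma}\label{lem:dampers}
Let $1\leq t\leq p$. Suppose there is a smooth map $A\mapsto f(A)\in\R^{2k}$, defined near $A^0$, such that $f(A^0)$ is cyclic for $A^0$ and $h_i(A)f(A)\in\mc W$ for $i\leq t$. Then $r_*\leq p-t+1$.
\end{lemma}
\begin{IEEEproof}
Let $\Theta(A)\in\R^{k\times(p-t)}$ consist of the $\delta$-components of the vectors $h_i(A)f(A)$ with $i>t$. Put $\Omega^0=\Theta(A^0)$, and consider
\[
L_0(s)=L_c(s)+\theta s\,\Omega\Omega^T
\]
for $(\theta,\Omega)$ near $(0,\Omega^0)$. As in Lemma \ref{lem:block}, there is a smooth function $c(\theta,\Omega)$, with $c(0,\Omega)=c^0$, for which $\det L_0$ is proportional to $a$. The resulting shift $A(\theta,\Omega)$ satisfies $A(0,\Omega)=A^0$ for all $\Omega$. Hence the left side of
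\[
\Omega-\Theta(A(\theta,\Omega))=0
\]
vanishes at $(0,\Omega^0)$, where its derivative with respect to $\Omega$ is the identity. By the implicit function theorem, there is a solution $\Omega(\theta)$ tending to $\Omega^0$ as $\theta\to0$.

Fix a small $\theta>0$ and the corresponding $\Omega$ and $A$. The vector $f(A)$ is still cyclic, and $A$ has the characteristic polynomial of $A_z$. Thus $A$, together with the columns $h_i(A)f(A)$, forms a pair similar to $(A_z,B_z)$. Write these columns as $\Gamma+s\Delta$. By construction,
\[
\im\Delta\subset\im\begin{bmatrix}e_1&\Omega\end{bmatrix}=\im D_0,\qquad D_0=e_1e_1^T+\theta\Omega\Omega^T.
\]
Hence $\Delta=D_0Z$ for some $Z$. Take $M$ and $K$ as in (\ref{eq:design}), and
\[
D=\begin{bmatrix}I&-Z\end{bmatrix}^TD_0\begin{bmatrix}I&-Z\end{bmatrix}.
\]
This is a structure with $M>0$, the required zero pair, and $\rank D=\rank D_0\leq p-t+1$. Lemmas \ref{lem:canonical} and \ref{lem:structure} give the equivalence.
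\end{IEEEproof}

\begin{theorem}\label{thm:dampers}
Consider controllable plants of relative degree two for which $A_z$ is Hurwitz, cyclic and of even size $m\geq2$.

1. Every such plant has $r_*\leq p$.

2. If $p\geq2$, then for each $A_z$ we have $r_*\leq p-1$ for almost all $B_z$.

3. If $p\geq2$ and $m>2p(p-2)$, then $r_*=p-1$ for almost all such pairs $(A_z,B_z)$.
\end{theorem}
\begin{IEEEproof}
Let $e=[e_k]$. In $\mc X(L_{c^0})$, use the relations $[L_{c^0}(s)e_i]=0$ in the order $i=k,k-1,\dots,1$. They show that $[e_k],[e_{k-1}],\dots,[e_1],[se_1]$ are obtained from $e$ by multiplying by polynomials in $s^2$ of degrees $0,1,\dots,k$. Hence
\begin{equation}\label{eq:W}
\mc W=\operatorname{span}\{e,s^2e,\dots,s^{2k}e\}.
\end{equation}
They also show that $e$ generates $\mc X(L_{c^0})$, so $e$ is cyclic for $A^0$.

1. Apply Lemma \ref{lem:dampers} with $t=1$ and $f(A)=e$.

2. An even polynomial divisible by $a(s)$ is also divisible by $a(-s)$. These two polynomials are coprime, so a nonzero even multiple of $a$ has degree at least $4k$. Therefore $e,s^2e,\dots,s^{4k-2}e$ is a basis of $\mc X(L_{c^0})$.

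For a polynomial $h$, let $\Psi(h,A)$ be the matrix, in fixed bases, of the map $\mc W\to\R^{2k}/\mc W$ induced by $h(A)$. Where $\Psi$ is onto, define
\[
f(h,A)=e-\Psi^T(\Psi\Psi^T)^{-1}\Psi e\in\mc W.
\]
This vector lies in $\ker\Psi$, so $h(A)f(h,A)\in\mc W$.

For $h=s^{2k}$ and $A=A^0$, (\ref{eq:W}) and the basis above show that $\Psi$ is onto and $\Psi e=0$. In this case $f=e$, which is cyclic. At $A=A^0$, surjectivity of $\Psi$ and cyclicity of $f$ are expressed by the nonvanishing of rational functions of the class of $h$ in $\R[s]/(a)$. Both therefore hold for almost all classes.

For almost all $B_z$, the first column is cyclic without an output transformation, and $h_2$ lies in one of these classes. Lemma \ref{lem:dampers} then applies with $t=2$ and $f(A)=f(h_2,A)$.

3. Suppose $r_*\leq p-2$. By changing $q_0$ only, we can bring an optimal structure to a form with $M_0=I$, $M_{01}=0$ and $K_0$ diagonal. Write $D=\Lambda\Lambda^T$ with $\Lambda\in\R^{(k+p)\times(p-2)}$. By Lemma \ref{lem:structure}, $(A_z,B_z)$ is a smooth function of $K_0$, $K_{01}$, $\Lambda$ and a similarity matrix. The number of parameters is
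\[
k+kp+(k+p)(p-2)+m^2=m^2+mp-k+p(p-2).
\]
This is less than $m^2+mp$ when $k>p(p-2)$. Hence the pairs with $r_*\leq p-2$ form a null set. The set of pairs with $r_*\leq p-1$ is semialgebraic, and so measurable. It has full measure by statement 2 and Fubini's theorem.
\end{IEEEproof}

\begin{remark}
The exceptional set in statement 2 can be nonempty. Let $p=2$ and $A_z=-\diag(1,2,3,4)$, and let $B_z$ have rows $(1,0),(1,0),(1,0),(0,1)$. Suppose $D=dd^T$ with $d=(d_0,d_1)$, and normalize $M_0=I$ and $M_{01}=0$. At a zero $\lambda$, a null vector of $L_0(\lambda)$ satisfies $w=-\lambda(d_0^Tw)(\lambda^2I+K_0)^{-1}d_0$. Hence $\mc D(\lambda)$ is spanned by
\[
d_1-K_{01}^T(\lambda^2I+K_0)^{-1}d_0.
\]
The second entry has a numerator of degree at most two in $\lambda^2$. It cannot vanish at three of the zeros without vanishing at the fourth. Thus $r_*=2$.
\end{remark}

\begin{remark}
Cyclicity cannot be dropped from statement 1. Let $p=2$, $A_z=-\diag(I_2,2I_2,3I_2)$ and $B_z=[\,I_2\ I_2\ I_2\,]^T$. Corollary \ref{cor:massive} gives structures with $M>0$. For any of them, each of the three functions $\mu_i$ of $L_0$ has an even number of zeros, all simple and contained in $\{-1,-2,-3\}$. Each of these points is a zero of two of the functions. So one function vanishes at $-1$ and $-3$ and is negative between them, while the other two vanish at $-2$. Hence $L_0(-2)\leq0$, which gives $2D_0\geq4M_0+K_0>0$ and $\rank D\geq3$.
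\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
\textbf{Mixed relative degree.} The plant in \cite[Section VI]{SPV21} has the normal form
\[
\dot z=-z+2x_1+2x_2-x_3,\quad\dot x_1=z+x_2-x_3+u_1,\quad\dot x_2=x_3,\quad\dot x_3=z-x_1+x_2+x_3+u_2,
\]
with output $(x_1,x_2)$. Here $p_1=1$ and $A_z=-1$. By Theorem \ref{thm:main}, every equivalent structure has exactly two massless coordinates. Take
\[
u_1=-\tfrac23z-2x_1-\tfrac23x_2+x_3+v_1,\qquad u_2=-\tfrac12z+x_1-\tfrac72x_2-x_3+v_2.
\]
In the coordinates $q=((z+x_2)/6,x_1,x_2)$, the closed loop is the structure (\ref{eq:blocks}) with
\[
L(s)=\begin{bmatrix}6s+6&-2&-3\\-2&s+2&0\\-3&0&s^2+3\end{bmatrix}.
\]

\textbf{Pairing of real zeros.} Consider the plant
\[
\dddot\xi_1=u_1,\qquad\dddot\xi_2=u_2,\qquad y_1=\dot\xi_1+\xi_1,\qquad y_2=\dot\xi_2+\beta\xi_2,
\]
where $\beta>0$. It has order six, relative degree two and $A_z=\diag(-1,-\beta)$, so it can be made NI for every $\beta$. If $\beta=1$, then $\sigma=\sigma_{\max}=2$, and every equivalent structure has two massless coordinates.

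If $\beta=2$, three positive masses suffice, although neither channel alone is equivalent to a structure with $M>0$. Let
\[
g_0=s^2+3s+1,\qquad g_1=s^2+4s+4,\qquad g_2=s^2+2s+1,
\]
and define
\[
w_0=-\tfrac13(\dot\xi_1+2\xi_1+\dot\xi_2+\xi_2),\qquad w_1=w_0+y_1,\qquad w_2=w_0+y_2.
\]
Then $(w,\dot w)$ is a system of state coordinates. Since $g_0+g_1+g_2=3(s+1)(s+2)$, we have $\sum_ig_i(\frac d{dt})w_i=0$ for every input. Put $v_i=g_i(\frac d{dt})w_i$ for $i=1,2$. The input terms of $v_1$ and $v_2$ are $(2u_1-u_2)/3$ and $(2u_2-u_1)/3$, so these equations define a regular feedback. The closed loop is
\[
g_0(\tfrac d{dt})w_0=-v_1-v_2,\qquad g_i(\tfrac d{dt})w_i=v_i,\qquad y_i=w_i-w_0,\qquad i=1,2.
\]
It consists of three grounded unit masses, with actuators acting between the first mass and the other two, as in Theorem \ref{thm:network}.

\textbf{A complex zero direction.} Take (\ref{eq:canonical}) with $p_1=0$, $p=2$, $A_z=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $B_z=I$, and replace $\ddot y=u$ by $\ddot y=z+u$ to make it minimal. This plant satisfies (C1), so it can be made NI. However, $\mc D(j)$ is spanned by $(1,-j)$. Hence it is not state feedback equivalent to any structure.

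\section{CONCLUSION}\label{sec:con}
We have characterized the controllable square plants that static state feedback can turn into colocated mass-spring-damper systems, together with all possible numbers of massless coordinates (Theorem \ref{thm:main}). Beyond the NI conditions, only the directions of the imaginary zeros and the odd-size Jordan blocks at the real zeros matter. For relative degree two, Theorem \ref{thm:network} gives networks without levers, in general after an output transformation. When the zero dynamics are also Hurwitz, cyclic and of even order, Theorem \ref{thm:dampers} shows that $p$ dampers acting through levers suffice, and that $p-1$ is the generic minimum for $p\geq2$ and $m>2p(p-2)$. We have not determined whether any plant in this class needs $p$ dampers when $p\geq3$.

\end{document}
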